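# SADDLE POINT CONDITIONS VIA HALF-SPACE COVERS IN CONE CONSTRAINED NONCONVEX VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flores-Bazán, Mastroeni and Vera characterized, by a condition in the image space, the existence of a Lagrangian saddle point with a strictly positive objective multiplier. Their assumptions amount to a weakly compact base for the ordering cone. We replace them by conditions that are necessary and sufficient for the characterization to hold for all problems with the given cones. In an arbitrary locally convex objective space, it holds for every constraint space if and only if the ordering cone has a finite covering property with respect to open half-spaces. In a separable metrizable objective space, we obtain an exact criterion for each fixed proper constraint cone in any locally convex space. If that covering property fails, the constraint cone enters the criterion only through a countable domination property of its polar. As an application, let an infinite-dimensional space $L^p$ ($1\le p\le\infty$, $\sigma$-finite measure) be ordered by its positive cone, with free disposal. Then the characterization holds for all equality constraints with values in a given metrizable space exactly when that space is normable.

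**Key words.** Saddle point, quasi interior, nonconvex vector optimization, separation of cones, Kreps–Yan theorem.

**Mathematics subject classification.** Primary: 90C29; Secondary: 90C46, 90C48, 46A40.

**1. Introduction.** We work with real Hausdorff locally convex spaces $X,Y,Z$, a nonempty set $C\subseteq X$, mappings $f:X\to Y$ and $g:X\to Z$, and a closed convex cone $Q\subseteq Z$. Preferences on $Y$ are described by a nonempty set $S$ and a convex cone $P$, the free disposal cone, such that $S+P\subseteq S$. With $K:=\{x\in C: g(x)\in -Q\}$, the problem is to find
$$\bar x\in K \ \text{ such that }\ f(x)-f(\bar x)\notin -S\quad \forall x\in K\setminus\{\bar x\}. \tag{1.1}$$
Put $D:=\overline{\operatorname{cone}}(\operatorname{co}S)$, $D_0:=D\setminus\{0\}$, and
$$\mathcal E_{\bar x}:=(f,g)(C)-(f(\bar x),0)+P\times Q,\qquad L(\theta,\lambda,x):=\theta(f(x))+\lambda(g(x)).$$
Flores-Bazán, Mastroeni and Vera [4] compare two statements about a point $\bar x\in C$.

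- **(SP)** There are $\theta^*\in\operatorname{qi}S^*$ and $\lambda^*\in Q^*$ such that $L(\theta^*,\lambda,\bar x)\le L(\theta^*,\lambda^*,\bar x)\le L(\theta^*,\lambda^*,x)$ for all $(\lambda,x)\in Q^*\times C$.
- **(IS)** $\bar x\in K$ and $\overline{\operatorname{cone}}(\operatorname{co}\mathcal E_{\bar x})\cap(-D_0\times\{0\})=\emptyset$.

Since (SP) forces $D$ to be pointed, *we assume throughout that $D$ is pointed and $D\neq\{0\}$*. The main theorem of [4], Theorem 3.5, states that (SP) implies (IS), and that the converse holds if
$$\begin{gathered}S^*\text{ has nonempty interior for a locally convex topology on } Y^* \text{ with dual } Y,\\ \text{or } D \text{ is locally compact.}\end{gathered}\tag{1.2}$$
Assumption (1.2) says that $D$ has a weakly compact base. It excludes the positive cone of every infinite-dimensional normed lattice.

Our aim is to find the exact range of validity of this theorem. We say that $(S,P,Q)$ has the *saddle point property* if (IS) and (SP) are equivalent for all $X,C,f,g$ and all $\bar x\in C$. There are two main results.

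- For arbitrary $Y$, the saddle point property holds for all $Z$ and $Q$ if and only if every covering of $D_0$ by half-spaces $\{m>0\}$, $m\in P^*$, has a finite subcovering (Theorem 3.2). This is strictly weaker than (1.2), even in Hilbert space.
- For separable metrizable $Y$, arbitrary $Z$ and any fixed $Q\ne Z$, Theorem 3.4 gives a necessary and sufficient condition. Either the finite covering property holds, or three conditions hold together: two on $(S,P)$ and one on $Q$. The theorem also covers some nonseparable and some nonmetrizable spaces $Y$.

It follows that the role of (1.2) depends on $P$. For separable normed $Y$ and $P=\{0\}$, it is necessary already with one scalar constraint. For separable normed $Y$ and $\overline P=D$, the property holds exactly when the exposed faces of $D$ have a finite intersection property or $Q^*$ has a countable domination property. Unconstrained problems ($Q=Z$) are not classified here.

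Assumption (1.2) comes from the cone separation theorems of Klee [10] and Borwein [2]; see also [7, Theorem 3.22]. Weak compactness of a base is still the hypothesis for strict linear separation in the recent papers [6, Proposition 2.2] and [5, Proposition 2.2], whose main subject is nonlinear separation.

The closest results without compactness belong to arbitrage theory. They are the theorem of Kreps [12] and Yan [17] and its extensions by Jouini, Napp and Schachermayer [8] and Rokhlin [14, 15]. They correspond to $\overline P=D$ and give sufficient conditions. In [8] these are a Lindelöf-type assumption and the convergence of suitable positive series in the dual. When $\overline P=D$ and these two assumptions hold in $Y\times Z$, the implication (IS) $\Rightarrow$ (SP) follows from their exhaustion argument, and we claim no novelty for that case. To our knowledge, the exact criteria are new, including their sufficiency under the finite covering property and for general $P$.

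Section 2 introduces the covering conditions and proves three lemmas. Section 3 contains the main theorems and describes their conditions in concrete terms. Section 4 draws the consequences for proper efficiency, and Section 5 treats Lorentz-type cones and normed lattices.

**2. Preliminary results.** Cones contain the origin, dual spaces carry the weak\* topology, and $\mathbb N=\{1,2,\dots\}$. The positive polar of $A\subseteq Y$ is $A^*:=\{\theta\in Y^*:\theta\ge0\text{ on }A\}$. The bipolar theorem reads $A^{**}=\overline{\operatorname{cone}}(\operatorname{co}A)$. Thus $S^*=D^*$, and the quasi interior of this cone is [4, Proposition 2.3]
$$\operatorname{qi}S^*=\{\theta\in Y^*:\theta(d)>0\ \ \forall d\in D_0\}.$$
The set $D_0$ is convex because $D$ is pointed. If $s\in S$ and $p\in P$, then $s/t+p\in D$ for all $t>0$. Hence $P\subseteq D$ and $D^*\subseteq P^*$.

A *base* of a closed convex cone $D_1$ is a set $\{d\in D_1:\theta(d)=1\}$, where $\theta\in Y^*$ is positive on $D_1\setminus\{0\}$. An *exposed face* of $D$ is a set $D\cap\ker\theta$ with $\theta\in D^*$.

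DEFINITION 2.1. *A set $M\subseteq Y^*$ is a* cover *if for every $d\in D_0$ there is $m\in M$ with $m(d)>0$. A* subcover *of $M$ is a subset of $M$ which is a cover.*

We consider four conditions on $(S,P)$ and one on $Q$.

- **(H0)** Every cover contained in $P^*$ has a countable subcover.
- **(H1)** Every cover contained in $P^*$ has a finite subcover.
- **(H2)** For every cover $M\subseteq P^*$ and every $d\in D_0$, there are $m_1,\dots,m_k\in M$ with $\inf_{y\in d+D}\max_i m_i(y)>0$.
- **(H3)** If a cover $\{m_n:n\in\mathbb N\}\subseteq D^*$ has no finite subcover, then there are $s_n>0$ such that all $s_nm_n$ lie in one weak\* compact convex set.
- **(H4)** For every sequence $(\mu_n)$ in $Q^*$, there are $\lambda\in Z^*$ and $t_n>0$ such that, for all $n$,
$$\lambda\ge t_n\mu_n\quad\text{on}\quad G:=\{z\in Z:\mu_j(z)\ge0\ \ \forall j\}. \tag{2.1}$$

Condition (H4) says that in every weak\* closed convex subcone of $Q^*$, each sequence is dominated by a single element, up to positive factors and in the order of that subcone. It is a hereditary form of the $\sigma$-property of Riesz space theory [13].

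REMARK 2.2. (a) Condition (H0) holds if $D_0$ is Lindelöf. This is the case if $Y$ is separable and metrizable, or if $Y$ is the dual of a separable Banach space with its weak\* topology. It also holds if $Y$ is weakly Lindelöf and $\operatorname{qi}S^*\neq\emptyset$, since it suffices to cover a base, which is weakly closed.

(b) If the $m_n$ are all bounded on one neighbourhood of $0$, then positive multiples of them lie in a weak\* compact convex set, by the Alaoglu–Bourbaki theorem. So (H3) is automatic when $Y$ is normed or $\operatorname{int}D\ne\emptyset$. It is also automatic when $Y$ is the dual of a Banach space $E$ with its weak\* topology, because a null sequence in $E$ has compact closed convex hull.

(c) Assumption (1.2) holds if and only if $D$ has a weakly compact base. Indeed, if $\theta+V\subseteq D^*$ for a balanced neighbourhood $V$ of $0$ in a compatible topology, then $\theta$ defines a base contained in the weakly compact absolute polar of $V$. If $D$ is locally compact, it has a compact base [10]. Conversely, if $\theta$ defines a weakly compact base $B$, the absolute polar $V$ of $B$ is a Mackey neighbourhood of $0$ and $\theta+V\subseteq D^*$. Clearly a weakly compact base yields (H1) for every $P$.

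The first lemma adapts the connectedness argument used for Sion's minimax theorem [16, 11].

LEMMA 2.3. *If (H1) holds, then every convex cover $M\subseteq P^*$ meets $\operatorname{qi}S^*$.*

*Proof.* Let $\{m_1,\dots,m_k\}$ be a subcover with $k$ minimal. We must show that $k=1$. Suppose $k\ge2$. For $t\in[0,1]$ put $h_t:=(1-t)m_1+tm_2\in M$ and
$$F_t:=\{y\in D_0: h_t(y)\le0,\ m_i(y)\le 0\ \text{ for }3\le i\le k\}.$$
Each $F_t$ is convex, and is nonempty by the minimality of $k$. Moreover $F_t\subseteq F_0\cup F_1$ and $F_0\cap F_1=\emptyset$. The sets $I_j:=\{t\in[0,1]:F_t\cap F_j\neq\emptyset\}$, $j=0,1$, therefore have union $[0,1]$, and $j\in I_j$.

If $y\in F_0\cap F_t$, then $y\in F_s$ for all $s\in[0,t]$. Hence $I_0$ is an interval, and no finite subset of
$$\{m_1,m_3,\dots,m_k\}\cup\{h_t:t\in I_0\}$$
is a cover. By (H1), this set is not a cover. So some $y\in F_0$ satisfies $h_t(y)\le 0$ for all $t\in I_0$, and then also for $t=\sup I_0$. Thus $I_0$ is closed, and by symmetry so is $I_1$.

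Since $[0,1]$ is connected, there is $t\in I_0\cap I_1$. Then $F_t$ contains a segment joining a point of $F_0$ to a point of $F_1$. This segment is the disjoint union of its nonempty closed subsets $\{m_1\le0\}$ and $\{m_2\le0\}$, which is impossible. $\square$

LEMMA 2.4. *If (H2) holds and $M\subseteq P^*$ is a convex cover, then $M\cap D^*$ is a cover.*

*Proof.* Given $d\in D_0$, choose $m_1,\dots,m_k\in M$ and $\varepsilon>0$ with $\max_i m_i\ge\varepsilon$ on $d+D$. The convex set $(m_1,\dots,m_k)(d+D)$ does not meet $]-\infty,\varepsilon[^k$. Separation in $\mathbb R^k$ gives a convex combination $m$ of the $m_i$ with $m\ge\varepsilon$ on $d+D$. Hence $m\in M\cap D^*$ and $m(d)>0$. $\square$

The next lemma will be applied both in $Y$ and in $Z$. Its Hahn–Banach step is in the spirit of Eidelheit's interpolation theorem [3].

LEMMA 2.5. *Let $W$ be a metrizable locally convex space. Let $(m_j)$ be a sequence in $W^*$ such that there is no neighbourhood of $0$ on which every $m_j$ is bounded. Let $v_n\in W$ satisfy $m_j(v_n)=0$ for $j\le n$. Then there are indices $j_1<j_2<\cdots$, functionals $\mu_n$, and points $w_{n,k}\in W$ $(n,k\in\mathbb N)$ such that:*

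- (a) *$\mu_n$ is a combination of $m_1,\dots,m_{j_n}$ with strictly positive coefficients;*
- (b) *$\mu_i(w_{n,k})\ge0$ and $\mu_n(w_{n,k})=k$ for all $i,n,k$;*
- (c) *for every $\varphi\in W^*$ there is $n$ with $\sup_k|\varphi(w_{n,k}+kv_{j_n})|<\infty$.*

*Proof.* We construct a decreasing base $(U_n)$ of balanced convex neighbourhoods of $0$, indices $j_n$, and strictly positive combinations $\lambda_n$ of $m_1,\dots,m_{j_n}$, such that
$$\lambda_n\text{ is unbounded on }U_n\text{ and bounded on }U_{n+1}. \tag{2.2}$$
Given $U_n$, choose $m_i$ unbounded on it and $j_n>\max\{i,j_{n-1}\}$, where $j_0:=0$. One of $\sum_{j\le j_n}m_j$ and $m_i+\sum_{j\le j_n}m_j$ is unbounded on $U_n$; call it $\lambda_n$. Then choose $U_{n+1}\subseteq U_n$ inside the $n$-th member of a fixed countable base, and so small that $\lambda_n$ is bounded on it.

Fix $n,k$ and let $W_{n,k}:=\bigcap\{\ker\lambda_i: i\le n+k,\ i\ne n\}$. We claim that $\lambda_n$ is unbounded on $U_n\cap W_{n,k}$. Otherwise, the Hahn–Banach theorem gives $\varphi$, bounded on $U_n$, which agrees with $\lambda_n$ on $W_{n,k}$. Then
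$$\lambda_n=\varphi+\sum_{i\le n+k,\ i\neq n}a_i\lambda_i$$
for some real $a_i$. Let $r$ be the largest element of $\{n\}\cup\{i:a_i\ne0\}$. Then $\lambda_r$ is a combination of $\varphi$ and of the $\lambda_i$ with $i<r$. All of these are bounded on $U_r$, contrary to (2.2).

We can therefore choose $u_{n,k}\in U_n\cap W_{n,k}$ with $\lambda_n(u_{n,k})=k$. Put $w_{n,k}:=u_{n,k}-kv_{j_n}$. Then (c) holds, because every $\varphi\in W^*$ is bounded on some $U_n$. Also
$$\lambda_i(w_{n,k})=0\quad(i<n),\qquad \lambda_n(w_{n,k})=k.$$
For $n<i$ we have $\lambda_i(u_{n,k})=0$ whenever $k\ge i-n$. So there is $c_i\geq 0$ with $|\lambda_i(w_{n,k})|\le c_ik$ for all $n<i$ and all $k$.

Define $\mu_1:=\lambda_1$ and $\mu_i:=\lambda_i+c_i(\mu_1+\dots+\mu_{i-1})$. Then (a) holds. By induction on $i$, the value $\mu_i(w_{n,k})$ is $0$ for $n>i$, is $k$ for $n=i$, and is at least $-c_ik+c_i\mu_n(w_{n,k})=0$ for $n<i$. This proves (b). $\square$

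**3. Saddle points and covers of the ordering cone.** For a set $A\subseteq Y\times Z$ containing $P\times Q$, define
$$M(A):=\{\theta\in Y^*:(\theta,\lambda)\in A^*\text{ for some }\lambda\in Z^*\}.$$
This is a convex cone contained in $P^*$, and $A^*\subseteq P^*\times Q^*$. The following proposition restates the image space argument of [4] in the form we need.

PROPOSITION 3.1. *The following assertions are equivalent:*

- (a) *$(S,P,Q)$ has the saddle point property;*
- (b) *whenever $P\times Q\subseteq A\subseteq Y\times Z$ and $M(A)$ is a cover, $M(A)$ meets $\operatorname{qi}S^*$.*

*If they fail, there is a problem with $f,g$ linear and continuous and $C$ a closed convex cone, for which $\bar x=0$ satisfies (IS) but not (SP).*

*Proof.* The first inequality in (SP) is equivalent to $g(\bar x)\in-Q$ and $\lambda^*(g(\bar x))=0$. So both (SP) and (IS) include $\bar x\in K$. For such a point, $-g(\bar x)\in Q$ gives $P\times Q\subseteq\mathcal E_{\bar x}$.

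By the bipolar theorem, $(-d,0)\notin\overline{\operatorname{cone}}(\operatorname{co}\mathcal E_{\bar x})$ if and only if $\theta(d)>0$ for some $\theta\in M(\mathcal E_{\bar x})$. Thus (IS) means that $M(\mathcal E_{\bar x})$ is a cover.

For $\theta^*\in\operatorname{qi}S^*\subseteq P^*$, the relation $(\theta^*,\lambda^*)\in\mathcal E_{\bar x}^*$ means that $\lambda^*\in Q^*$ and
$$\theta^*(f(x)-f(\bar x))+\lambda^*(g(x))\ge0\quad\forall x\in C.$$
Taking $x=\bar x$ gives $\lambda^*(g(\bar x))=0$, so this relation is equivalent to the two inequalities in (SP). Thus (SP) means that $M(\mathcal E_{\bar x})$ meets $\operatorname{qi}S^*$. This proves (b) $\Rightarrow$ (a).

Conversely, given $A$, take $X=Y\times Z$, $C=\overline{\operatorname{cone}}(\operatorname{co}A)$, $\bar x=0$, and let $f,g$ be the coordinate projections. Then $\mathcal E_{\bar x}=C$ and $M(\mathcal E_{\bar x})=M(A)$. This proves (a) $\Rightarrow$ (b) and the last assertion. $\square$

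**3.1. The main results.** The first theorem identifies the weakest assumption on $(S,P)$ that can replace (1.2) when, as in [4], nothing is assumed about the constraints.

THEOREM 3.2. *Let $Y$ be any Hausdorff locally convex space. The following assertions are equivalent:*

- (a) *$(S,P,Q)$ has the saddle point property for every $Z$ and every closed convex cone $Q\subseteq Z$;*
- (b) *it has this property for $Z=\mathbb R^I$, $Q=\mathbb R^I_+$ and every set $I$;*
- (c) *(H1) holds.*

*Proof.* (c) $\Rightarrow$ (a): Apply Lemma 2.3 to $M(A)$ and use Proposition 3.1.

(a) $\Rightarrow$ (b): This is a special case.

(b) $\Rightarrow$ (c): Let $I\subseteq P^*$ be a cover, and put
$$A:=\{(y,z)\in Y\times\mathbb R^I: m(y)+z_m\ge0\ \ \forall m\in I\}.$$
Then $P\times\mathbb R^I_+\subseteq A$ and $I\subseteq M(A)$. So there is $(\theta,\lambda)\in A^*$ with $\theta\in\operatorname{qi}S^*$. The functional $\lambda$ has the form $\lambda(z)=\sum_{m\in F}\lambda_mz_m$, with $F\subseteq I$ finite and $\lambda_m\geq0$. Since $A$ contains the subspace $\{(y,(-m(y))_{m\in I}):y\in Y\}$, we get $\theta=\sum_{m\in F}\lambda_m m$. Hence $F$ is a cover. $\square$

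We now fix $Z$ and $Q$, and begin with the necessary conditions.

LEMMA 3.3. *Suppose that $(S,P,Q)$ has the saddle point property.*

- (a) *If $Q\ne Z$ and (H0) holds, then (H2) holds.*
- (b) *If $Y$ is metrizable, then (H3) holds.*
- (c) *If there is a sequence $(d_n)$ in $D_0$ such that $\{m\in P^*: m(d_n)\le0\text{ for all large }n\}$ is a cover, then (H4) holds.*

*Proof.* Each part uses Proposition 3.1.

(a): Suppose that (H2) fails for $M$ and $d$. By (H0), $M$ has a subcover $\{m_j:j\in\mathbb N\}$. Choose $y_n\in d+D$ with $m_j(y_n)\le1/n$ for $j\le n$. As $Q\neq Z$, there are $\lambda_0\in Q^*$ and $z_0\in Z$ with $\lambda_0(z_0)=1$. Put
$$A:=(P\times Q)\cup\{(-y_n,z_0/n):n\in\mathbb N\}.$$
If $c_j\ge1$ and $c_j\ge n\,m_j(y_n)$ for all $n<j$, then $(m_j,c_j\lambda_0)\in A^*$. So $M(A)$ is a cover. But if $(\theta,\lambda)\in A^*$ and $\theta\in D^*$, then
$$\theta(d)\le\theta(y_n)\le\lambda(z_0)/n\to0 .$$
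Hence $M(A)$ misses $\operatorname{qi}S^*$, a contradiction.

(b): Suppose that a cover $\{m_j\}\subseteq D^*$ violates (H3). By Remark 2.2(b), the $m_j$ are not all bounded on one neighbourhood of $0$. Since there is no finite subcover, there are $v_n\in D_0$ with $m_j(v_n)=0$ for $j\le n$. Apply Lemma 2.5 in $Y$, and put
$$A:=(P\times Q)\cup\{(w_{n,k},0):n,k\in\mathbb N\}.$$
By parts (a) and (b) of that lemma, the $\mu_i$ lie in $D^*$, form a cover, and satisfy $(\mu_i,0)\in A^*$. Every $\theta\in M(A)$ satisfies
$$k\,\theta(v_{j_n})\le\theta(w_{n,k}+kv_{j_n})\quad\forall n,k.$$
By part (c) of the lemma, $\theta(v_{j_n})\le0$ for some $n$. Again $M(A)$ is a cover that misses $\operatorname{qi}S^*$.

(c): Let $(\mu_n)$ be a sequence in $Q^*$, let $G$ be as in (2.1), and put
$$A:=(P\times Q)\cup\{(-\mu_n(z)d_n,\,z):z\in G,\ n\in\mathbb N\}.$$
Let $m\in P^*$ satisfy $m(d_n)\le0$ for all large $n$. Then $\nu:=\sum_n\max\{m(d_n),0\}\,\mu_n$ is a finite sum and lies in $Q^*$. For $z\in G$ we have $\nu(z)\ge m(d_n)\mu_n(z)$ for every $n$, so $(m,\nu)\in A^*$.

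Thus $M(A)$ is a cover, and there is $(\theta,\lambda)\in A^*$ with $\theta\in\operatorname{qi}S^*$. This gives (2.1) with $t_n:=\theta(d_n)>0$. $\square$

THEOREM 3.4. *Let $Z$ be any Hausdorff locally convex space and let $Q\neq Z$. Assume that $Y$ is separable and metrizable. More generally, it is enough to assume (H0), and that $Y$ is metrizable or (H3) holds. Then the following assertions are equivalent:*

- (a) *$(S,P,Q)$ has the saddle point property;*
- (b) *either (H1) holds, or (H2), (H3) and (H4) all hold.*

*The implication (b) $\Rightarrow$ (a) requires only (H0).*

*Proof.* (a) $\Rightarrow$ (b): Suppose that (H1) fails. By (H0), there is a cover $\{m_j:j\in\mathbb N\}\subseteq P^*$ with no finite subcover. Choose $d_n\in D_0$ with $m_j(d_n)\le0$ for $j\le n$. Then Lemma 3.3(c) gives (H4), and Lemma 3.3(a) gives (H2). Condition (H3) is either assumed or given by Lemma 3.3(b).

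(b) $\Rightarrow$ (a): Under (H1), apply Theorem 3.2. Assume now (H2), (H3) and (H4). Let $A\supseteq P\times Q$ be such that $M(A)$ is a cover. We must find an element of $M(A)\cap\operatorname{qi}S^*$.

*Step 1: normalization.* By Lemma 2.4 and (H0), there are $(m_n,\mu_n)\in A^*$ such that $m_n\in D^*$ and $\{m_n\}$ is a cover. If this cover has a finite subcover, the sum of its members is the required element.

Otherwise, by (H3), we may multiply the pairs by positive numbers so that all $m_n$ lie in a weak\* compact convex set $H$. Replacing $H$ by $D^*\cap\operatorname{co}(H\cup\{0\})$, we may assume $0\in H\subseteq D^*$. For any $h_n\in H$, the series $\sum_n2^{-n}h_n$ then converges weak\* in $H$, since its partial sums lie in $H$ and converge pointwise.

If all $\mu_n$ vanish, $\sum_n2^{-n}m_n$ is the required element. If not, renumber so that $\mu_1\neq0$, and choose $z_0$ with $\mu_1(z_0)=3$. Multiply the other pairs by numbers in $]0,1]$ so that $\mu_n(z_0)\ge-1$. Then replace each pair by its average with $(m_1,\mu_1)$. The $m_n$ still form a cover, and now
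$$(m_n,\mu_n)\in A^*,\qquad m_n\in H,\qquad \mu_n(z_0)\ge1\qquad\forall n. \tag{3.1}$$

*Step 2: lifting.* Let $G$ be the cone in (2.1) for this sequence $(\mu_n)$, and note that $z_0\in G$. We claim that
$$\forall\nu\in G^*\quad\exists\eta\in\nu(z_0)H:\quad(\eta,\nu)\in A^*. \tag{3.2}$$
By the bipolar theorem, $\nu$ is the weak\* limit of a net of finite sums $\nu_\alpha=\sum_na_{\alpha n}\mu_n$ with $a_{\alpha n}\ge0$. By (3.1), $\sum_na_{\alpha n}\le\nu_\alpha(z_0)$. Hence $\sum_na_{\alpha n}m_n=\nu_\alpha(z_0)h_\alpha$ for some $h_\alpha\in H$, and $(\nu_\alpha(z_0)h_\alpha,\nu_\alpha)\in A^*$. Along a subnet, $h_\alpha\to h\in H$. Since $A^*$ is weak\* closed, $\eta:=\nu(z_0)h$ satisfies (3.2).

*Step 3: construction of the multiplier.* By (H4), there are $\lambda\in Z^*$ and $t_n>0$ with $\nu_n:=\lambda-t_n\mu_n\in G^*$. Choose $\eta_n$ for $\nu_n$ by (3.2), and put $\theta_n:=\eta_n+t_nm_n$. Then $(\theta_n,\lambda)\in A^*$, and
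$$\theta_n\in\nu_n(z_0)H+t_n\mu_n(z_0)H=\lambda(z_0)H.$$
So $\theta:=\sum_n2^{-n}\theta_n$ exists, and $(\theta,\lambda)\in A^*$. Since $H\subseteq D^*$, we have $\theta\ge2^{-n}t_nm_n$ on $D$ for every $n$. As $\{m_n\}$ is a cover, $\theta\in\operatorname{qi}S^*$. $\square$

**3.2. Characterizing the conditions.** We first examine how (H1) and (H2) depend on the free disposal cone.

PROPOSITION 3.5. *Let $Y$ be any Hausdorff locally convex space.*

- (a) *Let $\overline P=D$. Then (H2) holds. Moreover, (H1) holds if and only if every family of exposed faces of $D$ with intersection $\{0\}$ has a finite subfamily with intersection $\{0\}$. In particular, (H1) holds if every exposed face other than $D$ and $\{0\}$ has a weakly compact base.*
- (b) *If $D=\overline{P+D_1}$, where $D_1\neq\{0\}$ is a closed convex cone with a weakly compact base, then (H2) holds.*
- (c) *Let $P=\{0\}$. Then (H1), (H2) and (1.2) are equivalent.*

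*Proof.* (a): Here $P^*=D^*$, so $m\ge m(d)$ on $d+D$ for every $m\in P^*$. This gives (H2). A set $M\subseteq D^*$ is a cover exactly when $\bigcap_{m\in M}(D\cap\ker m)=\{0\}$, which gives the description of (H1).

For the last assertion, a cover contains some $m$ with $D\cap\ker m\ne D$. If this face is not $\{0\}$, finitely many further members of the cover suffice for its weakly compact base.

(b): Let $B$ be a weakly compact base of $D_1$, let $M\subseteq P^*$ be a cover, and let $d\in D_0$. The set $B':=\operatorname{co}(B\cup\{d\})$ is weakly compact and contained in $D_0$. So there are $m_1,\dots,m_k\in M$ and $\varepsilon>0$ with $\max_im_i\ge\varepsilon$ on $B'$. This inequality extends to $d+D_1\subseteq[1,\infty[\,B'$, then to $d+D_1+P$, and by continuity to $d+D$.

(c): By Remark 2.2(c), (1.2) implies (H1). Assume (H1), and let $M$ be a cover. By Lemma 2.3, some convex combination $\theta$ of elements $m_1,\dots,m_k\in M$ lies in $\operatorname{qi}S^*$. Then $\max_im_i\ge\theta\ge\theta(d)>0$ on $d+D$, which is (H2).

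Now assume (H2), where $P^*=Y^*$. Let $\hat Y$ be the algebraic dual of $Y^*$ with the topology $\sigma(\hat Y,Y^*)$, and let $\hat D$ be the closure of $D$ in $\hat Y$. Suppose that $\xi\in\hat D\setminus Y$, and fix $d\in D_0$. The kernel $M\subseteq Y^*$ of $\xi+d$ is a cover. Indeed, a point of $D_0$ at which all members of $M$ vanish would be a nonzero multiple of $\xi+d\notin Y$. Since $\xi+d$ lies in the closure of $d+D$, every finite family in $M$ satisfies $\inf_{d+D}\max_im_i\le0$. This contradicts (H2).

Hence $\hat D\subseteq Y$, and $\hat D=D$ because $D$ is weakly closed. If $\xi\in\hat Y$ vanishes on $D^*$, the bipolar theorem gives $\pm\xi\in\hat D=D$, so $\xi=0$. Therefore $Y^*=D^*-D^*$.

For $\Gamma\subseteq D^*$, let $J(\Gamma)$ be the subspace of those $h\in Y^*$ such that $|h|\le u$ on $D$ for some finite nonnegative combination $u$ of elements of $\Gamma$. We have just seen that $J(D^*)=Y^*$. Choose $\Gamma=\{u_\alpha:\alpha<\kappa\}$ of least cardinality $\kappa$ with $J(\Gamma)=Y^*$.

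Suppose that $\kappa$ is infinite. The subspaces $J_\alpha:=J(\{u_\beta:\beta<\alpha\})$, $\alpha<\kappa$, are proper and increasing, and their union is $Y^*$. Hence $I:=\{\alpha:u_\alpha\notin J_\alpha\}$ is unbounded in $\kappa$; otherwise the chain would be eventually constant. In the manner of Klee's ubiquitous convex sets [9], put
$$M:=\{h-tu_\alpha:\alpha\in I,\ h\in J_\alpha,\ t>0\}.$$
This set is convex, since $u_\alpha\in J_\beta$ for $\alpha<\beta$. It is a cover, since every $h\in Y^*$ lies in some $J_\alpha$ with $\alpha\in I$, and $t$ may be taken small. It misses $D^*$, since $0\le tu_\alpha\le h$ on $D$ would give $u_\alpha\in J_\alpha$. This contradicts Lemma 2.4.

So $\Gamma$ is finite. Let $\theta$ be the sum of its elements. Every $h\in Y^*$ satisfies $|h|\le c\,\theta$ on $D$ for some $c$. Thus $\theta$ defines a base which is bounded and closed in $\hat Y$. By Tychonoff's theorem, this base is weakly compact. $\square$

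COROLLARY 3.6. *Let $P=\{0\}$ and $Q\ne Z$, and assume (H0). Then $(S,P,Q)$ has the saddle point property if and only if (1.2) holds.*

*Proof.* Necessity follows from Lemma 3.3(a) and Proposition 3.5(c). Sufficiency follows from Remark 2.2(c) and Theorem 3.2. $\square$

Next we turn to the condition on the constraints.

PROPOSITION 3.7.

- (a) *Condition (H4) holds if, for every sequence $(\mu_n)$ in $Q^*$, some series $\sum_nt_n\mu_n$ with $t_n>0$ converges weak\* in $Z^*$. This is the case if $Z$ is normed, if $\operatorname{int}Q\ne\emptyset$, or if $Z$ is a dual Banach space with its weak\* topology.*
- (b) *If $Z$ is metrizable, then (H4) holds if and only if there is a neighbourhood $U$ of $0$ on which every element of $Q^*$ is bounded. For $Q=\{0\}$, this means that $Z$ is normable.*

*Proof.* (a): The sum $\lambda$ of the series satisfies (2.1). If all elements of $Q^*$ are bounded on a neighbourhood $U$ of $0$, we may take $t_n:=2^{-n}(1+\sup_U|\mu_n|)^{-1}$. This applies when $Z$ is normed or $\operatorname{int}Q\neq\emptyset$. In the last case, take an absolutely convergent series in the predual.

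(b): Sufficiency has just been proved. If there is no such $U$, choose $m_j\in Q^*$ unbounded on the $j$-th member of a countable base at $0$. Apply Lemma 2.5 in $Z$ with $v_n=0$. The resulting $\mu_n$ lie in $Q^*$, and all $w_{n,k}$ lie in the corresponding cone $G$. Inequality (2.1) would give $\lambda(w_{n,k})\ge t_nk$ for all $n,k$, contrary to Lemma 2.5(c).

Finally, if $Q=\{0\}$, the condition says that some neighbourhood of $0$ is weakly bounded, that is, bounded. This is Kolmogorov's criterion for normability. $\square$

EXAMPLE 3.8. None of (H2), (H3), (H4) can be omitted from Theorem 3.4(b). In each case below, the coordinate functionals show that (H1) fails.

(i) Let $Y=\ell^2$, $S=\ell^2_+$, $P=\{0\}$, $Z=\mathbb R$ and $Q=\mathbb R_+$. Then (H3) and (H4) hold. The saddle point property fails by Corollary 3.6.

(ii) Let $Y=\mathbb R^{\mathbb N}$, $S=P=\mathbb R^{\mathbb N}_+$, $Z=\mathbb R$ and $Q=\mathbb R_+$. Then (H2) and (H4) hold. For $f=0$ and $g=0$, (IS) holds, whereas $\operatorname{qi}S^*=\emptyset$.

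(iii) Let $Y=\ell^2$, $S=P=\ell^2_+$, $Z=\mathbb R^{\mathbb N}$ and $Q=\mathbb R^{\mathbb N}_+$. Then (H2) and (H3) hold. Take $X=C=\ell^2$, $f(x)=x$, $g(x)=-x$ and $\bar x=0$. The pairs $(e_n,e_n)$ of coordinate functionals lie in $\mathcal E_{\bar x}^*$, so (IS) holds. But (SP) would force $\theta^*=\lambda^*$, and $\lambda^*$ has finite support.

**4. Proper efficiency in terms of saddle points.** Following [4, Definition 3.7], which adapts Benson's notion [1] to explicit constraints, $\bar x\in K$ is called *proper efficient* if
$$\overline{\operatorname{cone}}(\mathcal E_{\bar x})\cap(-D_0\times\{0\})=\emptyset.$$
In the usual setting, where the preference is given by a cone, our criterion takes the following form.

THEOREM 4.1. *Let $Y$ be a separable normed space, $\overline P=D$ and $Q\ne Z$. The following assertions are equivalent:*

- (a) *$(S,P,Q)$ has the saddle point property;*
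- (b) *in every problem (1.1), every proper efficient point $\bar x$ for which $\overline{\operatorname{cone}}(\mathcal E_{\bar x})$ is convex satisfies (SP);*
- (c) *either (H4) holds, or every family of exposed faces of $D$ with intersection $\{0\}$ has a finite subfamily with intersection $\{0\}$.*

*The equivalence of (a) and (b) holds without the three assumptions.*

*Proof.* (a) $\Rightarrow$ (b): If $\overline{\operatorname{cone}}(\mathcal E_{\bar x})$ is convex, it equals $\overline{\operatorname{cone}}(\operatorname{co}\mathcal E_{\bar x})$. Proper efficiency is then (IS).

(b) $\Rightarrow$ (a): If (a) fails, Proposition 3.1 gives a problem in which $\mathcal E_{\bar x}$ is a closed convex cone and (IS) holds, but (SP) does not. This contradicts (b).

(a) $\Leftrightarrow$ (c): Conditions (H0), (H2) and (H3) hold by Remark 2.2 and Proposition 3.5(a). The claim follows from Theorem 3.4 and the description of (H1) in Proposition 3.5(a). $\square$

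**5. Applications to Lorentz-type cones and normed lattices.** We first show that Theorem 3.2 strictly extends [4, Theorem 3.5].

EXAMPLE 5.1. Let $E$ be a normed space and let $\|\cdot\|_0$ be a continuous strictly convex norm on $E$. In $Y=\mathbb R\times E$, take
$$S=P=D=\{(r,u):\|u\|_0\le r\}.$$
A nonzero $\theta\in D^*$ is positive at the interior points of $D$, which include all $(r,u)$ with $\|u\|_0<r$. So $\|u\|_0=r$ on $D\cap\ker\theta$. By strict convexity, this face is $\{0\}$ or a half-line. By Proposition 3.5(a) and Theorem 3.2, (IS) and (SP) are equivalent for all $Z$ and $Q$.

Suppose that some $\theta$ defined a weakly compact base of $D$. Then $\{y\in D:\theta(y)\le\theta(2,0)\}$ would be weakly compact. This set contains $(1,u)$ whenever $\|u\|_0\le1$, because $(1,-u)\in D$. The unit ball of $\|\cdot\|_0$ would then be weakly compact in $E$, so the two norms would be equivalent and $E$ would be reflexive.

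Thus (1.2) fails for $E=C[0,1]$ with $\|\cdot\|_0$ the $L^2$ norm. It also fails for $E=\ell^2$ with $\|u\|_0^2=\sum_n u_n^2/n^2$.

For lattice cones, by contrast, the constraint cone always matters. A *Banach ideal space* is a solid subspace of the space of classes of measurable functions, with a complete monotone norm. Examples are the spaces $L^p$, $1\le p\le\infty$. We use the following theorem of Rokhlin [15, Theorem 1]:

*If $E$ is a Banach ideal space over a complete $\sigma$-finite measure space, and $B\subseteq E$ is a closed convex cone with $E_+\subseteq B$ and $B\cap(-E_+)=\{0\}$, then $B^*$ contains a functional which is positive on $E_+\setminus\{0\}$.*

THEOREM 5.2. *Let $Y$ be an infinite-dimensional normed lattice and let $\overline P=D=Y_+$. Then (H1) and (1.2) fail, and the saddle point property implies (H4). Conversely, (H4) implies the saddle point property in each of the following cases:*

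- (a) *$Y$ is separable;*
- (b) *$Y$ is a Banach ideal space over a complete $\sigma$-finite measure space, and $Z$ is metrizable.*

*In either case, if $Z$ is metrizable and $Q=\{0\}$, the saddle point property holds if and only if $Z$ is normable.*

*Proof.* Being Archimedean and infinite-dimensional, $Y$ contains a sequence $(d_n)$ of pairwise disjoint elements of $D_0$ [13, §26]. Let $d\in D_0$. Put $d':=d\wedge d_{n_0}$ if this is nonzero for some $n_0$, and $d':=d$ otherwise. Then $0<d'\le d$, and $d'$ is disjoint from all the $d_n$ with at most one exception.

Let $J$ be the span of those $d_n$ which are disjoint from $d'$. For $u\in J$ and $v\in Y_+$,
$$|d'-u+v|\ge(d'-|u|)^+=d'.$$
So $d'\notin\overline{J-Y_+}$. Separation gives $m\in D^*$ which vanishes on $J$ and satisfies $m(d)\ge m(d')>0$.

Hence the elements of $D^*$ that vanish at all but finitely many $d_n$ form a cover. This cover has no finite subcover, so (H1) and (1.2) fail. By Lemma 3.3(c), the saddle point property implies (H4).

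Assume now (H4). In case (a), conditions (H0), (H2) and (H3) hold, and Theorem 3.4 applies.

In case (b), take $U$ as in Proposition 3.7(b). Let $A\supseteq P\times Q$ be such that $M(A)$ is a cover. Let $H$ be the projection on $Y^*$ of
$$\{(\theta,\lambda)\in A^*:\|\theta\|\le1,\ \sup\nolimits_U|\lambda|\le1\}.$$
Then $H$ is weak\* compact and convex, and $0\in H\subseteq M(A)\subseteq D^*$. Every element of $M(A)$ has a positive multiple in $H$, so $H$ is a cover.

With the sum norm, $E:=Y\times\mathbb R$ is a Banach ideal space over the given measure space with one atom added. The closed convex cone
$$B:=\{(y,r)\in E: h(y)+r\ge0\ \ \forall h\in H\}$$
contains $E_+$. It meets $-E_+$ only at $0$, because $H$ is a cover containing $0$. Rokhlin's theorem gives, after scaling, $(\theta,1)\in B^*$ with $\theta\in\operatorname{qi}S^*$.

If $\theta\notin H$, separation would give $(y,r)$ with $\theta(y)+r<0\le h(y)+r$ for all $h\in H$. This contradicts $(\theta,1)\in B^*$. So $\theta\in H\subseteq M(A)$, and Proposition 3.1 yields the saddle point property.

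The last assertion follows from Proposition 3.7(b). $\square$
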